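# Quasi-Polynomial Sample Complexity Bounds for Markov Random Fields of High Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many independent samples are needed to recover the graph of a binary Markov random field with $p$ variables, interactions of order $t$, width $\lambda$ and maximal coefficients of size at least $\alpha$. The known upper bounds grow exponentially in $t$ (Klivans and Meka, 2017; Vuffray et al., 2020). We show that this growth is unnecessary. For every fixed width, the minimax sample complexity at confidence $1-\delta$ is
$$(2+t/\ell)^{\Theta(\ell)}\log(p/\delta),\qquad \ell=\log(1/\alpha).$$
It is thus polynomial in the order for each $\alpha$, but not jointly polynomial in $t$ and $1/\alpha$. For large orders, the leading constants in our upper and lower exponents are within a factor of two at every width, and their ratio tends to one as $\lambda\to0$. The upper bound combines a small exponential tilt, controlled by its $\chi^2$ cost, with a positivity property of Poisson coverings that lets us extrapolate from that tilt to the uniform distribution.

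## 1 Introduction

Structure learning asks for the dependency graph of a Markov random field (MRF), given samples from it. For pairwise interactions of bounded strength, $O(\log p)$ samples suffice (Santhanam and Wainwright, 2012; Bresler, 2015). Many models, including those built from soft parity checks or soft clauses, have terms that involve many variables at once. For these models the dependence on the interaction order $t$ is the main statistical question.

Klivans and Meka (2017) learn fields of order $t$ from
$$e^{O(t)}\,e^{O(\lambda t)}\,\alpha^{-4}\log\frac{p}{\delta\alpha}$$
samples, and the bound of Vuffray et al. (2020) contains the factor $e^{4\lambda t}$. Both analyses isolate a coefficient by comparing all configurations of its $t$ variables, and so they pay for the rarest configuration. To our knowledge, it has been open whether an exponential dependence on $t$ is necessary.

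One step of our analysis has a counterpart in risk-sensitive reinforcement learning. Essakine and Vernade (2026) show that the cost of estimating an exponentially reweighted quantity is governed by the $\chi^2$ divergence between the tilted law and the sampling law. Using this divergence in place of the range of the weight halves an exponent. We apply a similar moment bound to an auxiliary Poisson process attached to the field. A full tilt of that process turns the field into the uniform distribution, where coefficients are easy to isolate, but its cost is exponential in $t$. Tilts of size $t^{-1/2}$ have constant cost, and we show that they carry enough information.

We make two contributions.

- We prove a lower bound of order $(ct/\ell)^{\kappa\ell}\log(p/\delta)$ for every $\kappa<1/\log\coth\lambda$. It excludes any bound that is polynomial in both $t$ and $1/\alpha$.
- We give an estimator that uses $(C+Ct/\ell)^{\kappa\ell}\log(p/\delta)$ samples for every $\kappa>1/\log\frac{1}{1-e^{-2\lambda}}$. It needs no bound on the degree and no decay of correlations. The order may be as large as $p$.

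## 2 Structure Learning in Markov Random Fields

For $x\in\{\pm1\}^p$ and $T\subseteq[p]$, write $\chi_T(x)=\prod_{i\in T}x_i$. A field of order at most $t$ is a distribution
$$\mu_\theta(x)\propto e^{\psi(x)},\qquad \psi(x)=\sum_{1\le|T|\le t}\theta_T\chi_T(x).$$
Its graph joins $i$ and $j$ when $\theta_T\ne0$ for some $T\supseteq\{i,j\}$. Throughout, $p\ge3$, $2\le t\le p$, $\lambda>0$, $0<\delta\le1/4$ and $\ell=\log(1/\alpha)$.

**Definition 1 (Width and identifiability; Klivans and Meka, 2017).** The *width* of the field is $\max_i\sum_{T\ni i}|\theta_T|$. A set $T$ is a *maximal term* if $\theta_T\neq0$ and all strict supersets of $T$ have coefficient zero. The field is *$\alpha$-identifiable* if $|\theta_T|\ge\alpha$ for every maximal term $T$.

**Definition 2 (Sample complexity).** Let $n^\star=n^\star(p,t,\lambda,\alpha,\delta)$ be the least number of independent samples from which some estimator returns the correct graph with probability at least $1-\delta$, for every $\alpha$-identifiable field of order at most $t$ and width at most $\lambda$. The estimator may be randomized and may know all five parameters.

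**Conditional fields.** Fix $I\subseteq[p]$ with $1\le|I|\le t$, and split a sample as $U=X_I$ and $Z=X_{[p]\setminus I}$. Given $Z=z$, the law $\mu_\theta(\cdot\mid z)$ of $U$ is a field on $I$ with coefficients
$$\theta_S(z)=\sum_{T:\,T\cap I=S}\theta_T\chi_{T\setminus I}(z),\qquad\emptyset\ne S\subseteq I.$$
Its width is again at most $\lambda$. We will estimate the averaged top coefficient
$$\bar\theta_I=\mathbb E[\theta_I(Z)].$$
This equals $\theta_I$ when $I$ is a maximal term, and it is zero when $I$ lies in no maximal term.

**Prior bounds.** For pairwise models, Santhanam and Wainwright (2012) show that the sample complexity is exponential in the width. Efficient estimators with singly exponential dependence include those of Klivans and Meka (2017), Lokhov et al. (2018) and Wu et al. (2019). For higher orders, Hamilton et al. (2017) treat graphs of bounded degree, with a doubly exponential dependence on the model parameters. The two bounds quoted in Section 1 are the closest to our work. Chandrasekaran and Klivans (2024) go beyond bounded width for fields with random coefficients. Gaitonde et al. (2025) reduce the running time for higher-order fields by observing Glauber dynamics instead of independent samples.

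**The two exponents.** Our results involve
$$\kappa_-(\lambda)=\frac1{\log\coth\lambda},\qquad\kappa_+(\lambda)=\frac1{\log(1/\rho)},\qquad\rho=1-e^{-2\lambda}.$$
We have $\log\coth\lambda=\log(1/\rho)+\log(1+e^{-2\lambda})$, and the second summand is at most the first. Hence
$$\kappa_-\le\kappa_+\le2\kappa_-,\qquad \lim_{\lambda\to0}\kappa_+/\kappa_-=1.\tag{1}$$
Also $e^{2\lambda}-1\le\kappa_+\le e^{2\lambda}$.

## 3 Lower bound

Weak terms of lower order can conceal a strong maximal term. Suppose that the spins are independent with mean $m>0$ and that $|I|=t$. The polynomial
$$\alpha\chi_I(x)\Big(1-\frac1{mt}\sum_{i\in I}x_i\Big)$$
has top coefficient $\alpha$, and its coefficients have total size $\alpha(1+1/m)$. Its second moment is only $O(\alpha^2/t)$. Each further order of cancellation gains another factor of about $t$, and the width constraint leaves room for about $\kappa_-\ell$ orders.

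**Theorem 3.** Fix $\lambda>0$ and $0<\kappa<\kappa_-(\lambda)$. There are $c,\alpha_0>0$, depending only on $\lambda$ and $\kappa$, such that for all $\alpha\le\alpha_0$,
$$n^\star\ge\frac1{16}\max\Big\{\alpha^{-2},\ \Big(\frac{ct}{\ell}\Big)^{\kappa\ell}\Big\}\log\frac p\delta .$$

*Sketch of proof.* The reference model has independent spins with mean $m$ slightly below $\tanh\lambda$. Each alternative adds a multiple of $\chi_I\,g(x_I)$ to $\psi$, where $g$ is a symmetric multilinear polynomial. We choose $g(v,\dots,v)$ to be a polynomial approximation of $\big(\frac{m-v}{1-mv}\big)^r$. This function is bounded by one on the unit disc, equals $m^r$ at zero, and vanishes to order $r$ at $m$. The first two properties keep the width below $\lambda$ for $r\approx\kappa\ell$. The third makes the $\chi^2$ divergence from the reference model at most $(Cr/t)^r$. Appendix C gives the complete proof. ∎

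At $t=\lceil1/\alpha\rceil$, the bound is $\exp(\Omega(\log^2t))$. The sample complexity is therefore not polynomial in $(t,1/\alpha)$ at any positive width, however small.

## 4 Algorithm and Upper Bound

Under the uniform distribution, a coefficient of a polynomial is its correlation with a character. Under a field $\mu$, the corresponding exact test function is $2^{-|I|}\chi_I/\mu$, which can be exponentially large. The width constraint allows us to use an approximate test function instead.

**Test functions.** Let $\mu$ be a field on $I$ and let $i\in J\subseteq I$. We look for $h:\{\pm1\}^I\to[-M,M]$ such that, for all $S\subseteq I$,
$$\mathbb E_\mu[h\chi_S]=0\quad\text{if }i\notin S,\qquad\big|\mathbb E_\mu[h\chi_S]-\mathbf 1\{S=J\}\big|\le\eta\quad\text{if }i\in S.\tag{2}$$
This is a linear feasibility problem in $2^{|I|}$ variables. For $\eta\in(0,1]$ and a tuning parameter $q\ge2$, we take
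$$r=\Big\lceil\kappa_+\Big(\log\frac2\eta+2\lambda\Big)\Big\rceil,\qquad B=\Big(\frac{44q^2(1+t/r)}{\min\{1,\lambda\}^2}\Big)^{r/2},\qquad M=\frac{2e^{2\lambda}}{\eta}B^{q/(q-1)}.\tag{3}$$

**Insight on the test functions.** Draw $X\sim\mu$ and give each term $T$ a Poisson number of marks with mean $|\theta_T|+\theta_T\chi_T(X)$. Resample uniformly every variable that lies in no marked term. The result $Y$ again has law $\mu$. This is a Poisson form of the random-cluster coupling (Fortuin and Kasteleyn, 1972; Edwards and Sokal, 1988). Similar auxiliary variables are used for sampling by Zhang and De Sa (2019).

Let $N$ be the total number of marks and let $\Lambda(X)\le2\lambda t$ be its conditional mean. Multiplying all the rates by $w$ amounts to weighting by
$$L_w=w^Ne^{(1-w)\Lambda(X)}.$$
At $w=0$ there are no marks, so $Y$ is uniform. For $w=e^\beta$, the weight is the exponential utility $e^{\beta N}$ divided by its conditional mean. As in Essakine and Vernade (2026), we measure it by its relative variance:
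$$\mathbb E|L_w|^2-1=\mathbb E\,e^{\Lambda(X)|w-1|^2}-1.\tag{4}$$
This is bounded for $|w-1|\lesssim t^{-1/2}$. Bounding the two factors of $L_w$ separately would allow only $|w-1|\lesssim t^{-1}$ and would double our final exponent.

We pass from this neighborhood of $w=1$ to $w=0$ by analytic continuation, a method familiar from population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017; De et al., 2020). The difficulty is to bound the Fourier coefficients of the tilted law on a complex domain that does not shrink with $t$. Lemma 10 does this at every width.

**Algorithm and sample complexity.** The conditional field is unknown, so we solve (2) for a pilot estimate and correct that estimate on fresh data. This is a one-step estimator (Bickel et al., 1993) whose correction is chosen by a convex program, as in Javanmard and Montanari (2014).

Let $\Theta_I$ be the convex set of vectors $(\vartheta_T)_{|T|\le t,\,T\cap I\ne\emptyset}$ with $\sum_{T\ni j}|\vartheta_T|\le\lambda$ for every $j\in I$. Each $\vartheta\in\Theta_I$ satisfies $\|\vartheta\|_1\le\lambda t$ and defines conditional fields $\mu_\vartheta(\cdot\mid z)$ of width at most $\lambda$. The true coefficients belong to $\Theta_I$.

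> **Algorithm 1**
>
> **Input:** $t$, $\lambda$, an accuracy $\varepsilon\in(0,\lambda]$, a parameter $q\ge2$, and $2n$ samples. Set $\eta=\varepsilon/(4\lambda)$ and define $M$ by (3).
>
> For every $I\subseteq[p]$ with $1\le|I|\le t$:
>
> 1. **Pilot.** Run entropic mirror descent over $\Theta_I$ on the first $n$ samples, with loss $-\log\mu_\vartheta(U\mid Z)$. Let $\tilde\theta$ be the average iterate (Appendix A).
> 2. **Test function.** For a value $z$, let $h_z$ be a solution of (2) with $\mu=\mu_{\tilde\theta}(\cdot\mid z)$, $J=I$ and $i=\min I$, selected by a fixed rule.
> 3. **Correction.** Output $\displaystyle\hat\theta_I=\frac1n\sum_{j=n+1}^{2n}\big(\tilde\theta_I(Z_j)+h_{Z_j}(U_j)\big)$.

**Theorem 4 (Sample complexity).** Fix $\lambda>0$ and $\kappa>\kappa_+(\lambda)$. There are $q,C,\alpha_0$, depending only on $\lambda$ and $\kappa$, with the following property. For $\alpha\le\alpha_0$ and every field of order at most $t$ and width at most $\lambda$, Algorithm 1 with $\varepsilon=\alpha/3$ needs at most
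$$\Big(C+\frac{Ct}\ell\Big)^{\kappa\ell}\log\frac p\delta$$
samples to ensure $\max_I|\hat\theta_I-\bar\theta_I|\le\alpha/3$ with probability at least $1-\delta$. If the field is $\alpha$-identifiable, these estimates determine its maximal terms and its graph.

**Corollary 5.** For every fixed $\lambda>0$ and all sufficiently small $\alpha$, uniformly in $p$, $t$ and $\delta$,
$$n^\star=(2+t/\ell)^{\Theta(\ell)}\log(p/\delta).$$
Moreover, as $\ell\to\infty$ and $t/\ell\to\infty$,
$$\kappa_-(\lambda)-o(1)\le\frac{\log\big(n^\star/\log(p/\delta)\big)}{\ell\,\log(t/\ell)}\le\kappa_+(\lambda)+o(1).$$

Since $n^\star$ is nonincreasing in $\alpha$, it is at most $t^{O(1)}\log(p/\delta)$ for every fixed pair $(\lambda,\alpha)$. For large widths and small $\alpha$, the degree of this polynomial is of order $e^{2\lambda}\log(1/\alpha)$.

## 5 Proof of Theorem 4

The main step is the feasibility of (2), which is proved in Appendix B.

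**Proposition 6.** Let $\mu$ be a field of width at most $\lambda$ on a set $I$ of at most $t$ variables. For every $i\in J\subseteq I$, the system (2) has a solution with $M$ given by (3).

Put $\Gamma=\log(3p^t/\delta)$. We work on the event of Lemma 8 in Appendix A, which has probability at least $1-\delta$. On this event, for every $I$,
$$\mathbb E_Z\,\mathrm{KL}\big(\mu_\theta(\cdot\mid Z)\,\|\,\mu_{\tilde\theta}(\cdot\mid Z)\big)\le15\lambda t\sqrt{\Gamma/n},\qquad\big|\hat\theta_I-\mathbb E[\hat\theta_I\mid\tilde\theta]\big|\le3M\sqrt{\Gamma/n}.\tag{5}$$

We first bound the bias. Fix $I$ and $z$, and abbreviate $\mu=\mu_\theta(\cdot\mid z)$ and $\tilde\mu=\mu_{\tilde\theta}(\cdot\mid z)$. The log ratio is
$$D=\log\frac\mu{\tilde\mu}=\text{const}+\sum_{S\ne\emptyset}\big(\theta_S(z)-\tilde\theta_S(z)\big)\chi_S.$$
The sum is bounded in absolute value by $2\lambda t$, and hence so is the constant. Thus $|D|\le4\lambda t$. Now expand
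$$\mathbb E_\mu[h_z]=\mathbb E_{\tilde\mu}[h_z]+\mathbb E_{\tilde\mu}[h_zD]+\mathbb E_{\tilde\mu}\big[h_z(e^D-1-D)\big].$$

The first term is zero by (2). In the second term, only the sets $S\ni i$ contribute, and their coefficients have total size at most $2\lambda$. This term is therefore within $2\lambda\eta=\varepsilon/2$ of $\theta_I(z)-\tilde\theta_I(z)$. By Lemma 11, the absolute value of the third term is at most
$$M\,\mathbb E_{\tilde\mu}[e^D-1-D]=M\,\mathrm{KL}(\tilde\mu\|\mu)\le M(1+4\lambda t)\,\mathrm{KL}(\mu\|\tilde\mu).$$

Averaging over $z$ and using (5) gives
$$|\hat\theta_I-\bar\theta_I|\le\frac\varepsilon2+\big(3+15\lambda t(1+4\lambda t)\big)M\sqrt{\frac\Gamma n}\le\frac\varepsilon2+60(1+\lambda t)^2M\sqrt{\frac\Gamma n}.$$
All errors are at most $\varepsilon$ as soon as
$$n\ge120^2(1+\lambda t)^4M^2\,\Gamma/\varepsilon^2.\tag{6}$$

To simplify (6), choose $q$ with $\kappa_+q/(q-1)<\kappa$ and set $\varepsilon=\alpha/3$. The constants below depend only on $\lambda$ and $\kappa$. We have $r=\kappa_+\ell+O(1)$ and $\Gamma\le2t\log(p/\delta)$. For small $\alpha$, the total number of samples required is therefore at most
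$$C_1\,\alpha^{-4}\,t^5\,\big(C_1(1+t/\ell)\big)^{rq/(q-1)}\log(p/\delta).$$
We have $\alpha^{-4}=e^{4\ell}$ and $t\le e^\ell(1+t/\ell)$. For small $\alpha$ we also have $5+rq/(q-1)\le\kappa\ell$. These three facts give the stated bound.

Finally, suppose that the field is $\alpha$-identifiable and consider the family $\{I:|\hat\theta_I|>\alpha/2\}$. It contains every maximal term, and each of its members lies in a maximal term. Its inclusion-maximal members are therefore exactly the maximal terms, and these determine the graph. ∎

*Proof of Corollary 5.* The second statement and the upper bound in the first follow directly from Theorems 3 and 4. For the lower bound in the first, fix $\kappa$ and $c$ as in Theorem 3. If $t/\ell\ge\max\{2,2/c^2\}$, then $ct/\ell\ge(2+t/\ell)^{1/2}$, and we use the second term of the maximum. Otherwise $2+t/\ell$ is bounded by a constant, and we use $\alpha^{-2}=e^{2\ell}$. The factor $1/16$ is absorbed for small $\alpha$. ∎

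## 6 Fields of unrestricted order

Every positive distribution on $\{\pm1\}^p$ is a field of order at most $p$. In this case our method estimates all the coefficients, including the nonmaximal ones, under the width assumption alone.

**Theorem 7.** Fix $\lambda>0$ and $\kappa>\kappa_+(\lambda)$, and take $C,\alpha_0$ from Theorem 4. For $\alpha\le\alpha_0$, there is an estimator that uses at most $(C+Cp/\ell)^{\kappa\ell}\log(p/\delta)$ samples and satisfies
$$\max_{T\ne\emptyset}|\hat\theta_T-\theta_T|\le\alpha/3$$
with probability at least $1-\delta$, for every field of width at most $\lambda$. Every estimator with this guarantee obeys the lower bound of Theorem 3 with $t=p$.

*Proof.* Take $t=p$ and $I=[p]$, so that there is no conditioning. For each nonempty $J\subseteq[p]$, solve (2) for the pilot with target $J$ and $i=\min J$. Add the empirical mean of the solution to $\tilde\theta_J$. There are at most $p^p$ targets, so Lemma 8 and the argument of Section 5 apply without change.

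For the lower bound, thresholding such estimates at $\alpha/2$ recovers the graph of every $\alpha$-identifiable field. ∎

Thus, at any fixed width and accuracy, polynomially many samples determine all $2^p-1$ coefficients.

## 7 Discussions and Conclusions

At fixed width, the statistical price of high-order interactions is quasi-polynomial in $t$ and $1/\alpha$. Rare configurations do not have to be observed, because the constraint on the coefficients ties them to small fluctuations of the typical ones.

The result has three limits.

- We determine the leading constant in the exponent only up to the factor in (1). We do not know whether independent spins are the worst case at every width.
- We have not optimized the power of $1/\alpha$. For constant $t$, the earlier bounds can be smaller than (6).
- The gain is statistical. Algorithm 1 solves $O(np^t)$ convex programs of size $p^{O(t)}$. A substantially faster method would improve on known algorithms for sparse parity with noise (Klivans and Meka, 2017).

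## Appendix A Concentration events

We use the standard guarantee for entropic mirror descent (Beck and Teboulle, 2003; Nemirovski et al., 2009). Let $K$ be a closed convex subset of the probability simplex in $\mathbb R^d$ that contains the uniform vector. Start from that vector and use step size $G^{-1}\sqrt{2\log(d)/n}$. For any vectors $g_j$ with $\|g_j\|_\infty\le G$, the iterates $\pi_j\in K$ satisfy
$$\sum_{j\le n}\langle g_j,\pi_j-\pi\rangle\le G\sqrt{2n\log d}\qquad\text{for all }\pi\in K.\tag{7}$$

For the pilot, write $\vartheta=\lambda t(\pi^+-\pi^-)$, with $(\pi^+,\pi^-)$ in a simplex with $d\le2p^t$ coordinates. Let $K$ be the preimage of $\Theta_I$. Every point of $\Theta_I$ is represented, because its $\ell_1$ norm is at most $\lambda t$.

**Lemma 8.** With probability at least $1-\delta$, both inequalities in (5) hold for every $I$.

*Proof.* Fix $I$. The loss $f_j(\vartheta)=-\log\mu_\vartheta(U_j\mid Z_j)$ is convex. Its partial derivatives are $\mathbb E_\vartheta[\chi_T\mid Z_j]-\chi_T(X_j)$, which lie in $[-2,2]$. Applying (7) with $G=2\lambda t$ gives
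$$\sum_{j\le n}\langle\nabla f_j(\vartheta_j),\vartheta_j-\theta\rangle\le2\lambda t\sqrt{2n\Gamma}.$$

Let $F=\mathbb Ef_j$ be the population loss. The variables $\langle\nabla F(\vartheta_j)-\nabla f_j(\vartheta_j),\vartheta_j-\theta\rangle$ are martingale differences bounded by $8\lambda t$. By Azuma's inequality, their sum is at most $8\lambda t\sqrt{2n\Gamma}$ with probability at least $1-e^{-\Gamma}$. Convexity then gives
$$F(\tilde\theta)-F(\theta)\le10\sqrt2\,\lambda t\sqrt{\Gamma/n}.$$
The left side is the expected divergence in (5), and $10\sqrt2<15$.

Given the first $n$ samples, the summands of $\hat\theta_I$ are independent and bounded by $\lambda+M\le2M$. By Hoeffding's inequality, the second bound in (5) fails with probability at most $2e^{-\Gamma}$. There are at most $p^t$ sets $I$, and $3p^te^{-\Gamma}=\delta$. ∎

## Appendix B Algorithm analysis

In this appendix $\mu\propto\exp(\sum_T\theta_T\chi_T)$ is a field of width at most $\lambda$ on a set $I$ with $|I|\le t$. All sets are subsets of $I$.

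### B.1 The coupling and its tilts

Define
$$m_T(x)=|\theta_T|+\theta_T\chi_T(x)\ge0,\qquad\Lambda(x)=\sum_Tm_T(x).$$
Then $\sum_{T\ni i}m_T(x)\le2\lambda$ for every $i$, and $\Lambda(x)\le2\lambda t$.

Draw $X\sim\mu$. Given $X$, draw independent $N_T\sim\mathrm{Poisson}(m_T(X))$, and put $N=\sum_TN_T$. A variable is *covered* if it belongs to some $T$ with $N_T\ge1$. Form $Y$ from $X$ by replacing the uncovered coordinates with independent uniform signs. For $w\in\mathbb C$, let $L_w=w^Ne^{(1-w)\Lambda(X)}$, with the convention $0^0=1$.

**Lemma 9.** The vector $Y$ has law $\mu$. If $q\ge2$ and $q|w-1|\le1/2$, then
$$\|L_w\|_q\le\exp\big(4q\lambda t\,|w-1|^2\big).$$

*Proof.* Since $\mu(x)\propto e^{\Lambda(x)}$, the joint probability of $x$ and $(n_T)$ is proportional to $\prod_Tm_T(x)^{n_T}/n_T!$. For fixed $(n_T)$, this depends only on the covered coordinates of $x$. The uncovered coordinates are thus already uniform given the rest, and resampling them preserves the law.

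The Poisson generating function gives
$$\mathbb E\big[|L_w|^q\mid X\big]=\exp\Big(\Lambda(X)\big(|w|^q-1-q\operatorname{Re}(w-1)\big)\Big).$$
For $q=2$ this yields (4). In general, put $u=w-1$ and $y=q\operatorname{Re}u+q|u|^2/2$. Then $|w|^q=(1+2\operatorname{Re}u+|u|^2)^{q/2}\le e^y$ and $|y|\le\frac98q|u|\le1$. Using $e^y\le1+y+y^2$, we obtain
$$|w|^q-1-q\operatorname{Re}u\le\tfrac12q|u|^2+y^2\le2q^2|u|^2.$$
Use $\Lambda\le2\lambda t$ and take the $q$-th root. ∎

### B.2 Poisson coverings

Let $a_T\ge0$ be rates with $\sum_{T\ni i}a_T\le1$ for every $i$. Mark each set $T$ at the times of an independent Poisson process of rate $a_T$. Let $c_S(\tau;a)$ be the probability that every element of $S$ is covered by time $\tau$.

**Lemma 10.** The function $c_S(\cdot\,;a)$ extends to an entire function. There are numbers $b_j(S)\ge0$ with $\sum_jb_j(S)\le1$ such that
$$c_S\big(-\log(1-v);a\big)=\sum_{j\ge0}b_j(S)\,v^j\qquad\text{for all complex }|v|<1.$$
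In particular, the left side has modulus at most one.

*Proof.* The uncovered part of $S$ is a Markov chain on subsets of $I$ with generator
$$(Q\varphi)(S)=\sum_Ta_T\big(\varphi(S\setminus T)-\varphi(S)\big).$$
Hence $c_S(\tau;a)=(e^{\tau Q}\varphi_0)(S)$, where $\varphi_0(S)=\mathbf 1\{S=\emptyset\}$. This is entire in $\tau$.

The matrix function $v\mapsto\exp(-Q\log(1-v))$ is holomorphic on the unit disc. Its $j$-th derivative at zero is $Q(Q+1)\cdots(Q+j-1)$. The Taylor coefficients are therefore
$$b_j=\varphi_j/j!,\qquad\text{where }\varphi_{j+1}=(Q+j)\varphi_j.$$
We show that every $\varphi_j$ is nonnegative.

For disjoint sets $P$ and $R$, let $\mathbf 1_{P,R}(S)$ be the indicator that $P\subseteq S$ and $S\cap R=\emptyset$. Let $\mathcal K_j$ be the cone of nonnegative combinations of the functions $\mathbf 1_{P,R}$ with $|P|\le j$. We have $\varphi_0=\mathbf 1_{\emptyset,I}\in\mathcal K_0$, so it suffices to prove
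$$(Q+j)\,\mathcal K_j\subseteq\mathcal K_{j+1}.$$

Take $\varphi=\mathbf 1_{P,R}$ with $|P|\le j$. If $T$ meets $P$, then $\varphi(S\setminus T)=0$. If $T$ does not meet $P$, then $\varphi(S\setminus T)=\mathbf 1_{P,R\setminus T}(S)$. Therefore
$$(Q+j)\varphi=\Big(j-\sum_{T\cap P\ne\emptyset}a_T\Big)\varphi+\sum_{T\cap P=\emptyset}a_T\big(\mathbf 1_{P,R\setminus T}-\mathbf 1_{P,R}\big).$$
The first coefficient is nonnegative, since $\sum_{T\cap P\ne\emptyset}a_T\le|P|\le j$. For the other terms, list $R\cap T=\{i_1,\dots,i_d\}$ and split according to the first of these elements that lies in $S$:
$$\mathbf 1_{P,R\setminus T}-\mathbf 1_{P,R}=\sum_{k=1}^d\mathbf 1_{P\cup\{i_k\},\ (R\setminus T)\cup\{i_1,\dots,i_{k-1}\}}\in\mathcal K_{j+1}.$$
This proves the inclusion, so $b_j(S)\ge0$.

For real $v\in[0,1)$ the series is a probability. Letting $v\uparrow1$ gives $\sum_jb_j(S)\le1$. ∎

### B.3 Proof of Proposition 6

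**Step 1: a bounded holomorphic family.** Given $X$ and $(N_T)$, the mean of $\chi_S(Y)$ is $\chi_S(X)$ if all of $S$ is covered, and zero otherwise. For real $w>0$, weighting by $L_w$ multiplies the Poisson means by $w$ and leaves the law of $X$ unchanged. Thus
$$\mathbb E[L_w\chi_S(Y)]=\mathbb E\Big[\chi_S(X)\;c_S\Big(2\lambda w;\frac{m(X)}{2\lambda}\Big)\Big].\tag{8}$$
Both sides are entire in $w$, so (8) holds for every complex $w$. The rates $m_T(X)/(2\lambda)$ satisfy the hypothesis of Lemma 10.

Recall that $\rho=1-e^{-2\lambda}$. The map $v(\zeta)=(\zeta+\rho)/(1+\rho\zeta)$ sends the unit disc to itself. Define
$$w(\zeta)=-\frac{\log(1-v(\zeta))}{2\lambda}=1+\frac{\log(1+\rho\zeta)-\log(1-\zeta)}{2\lambda}.$$
Then $w(0)=1$ and $w(-\rho)=0$. For $|\zeta|\le1/2$, each logarithm in the last fraction has modulus at most $2|\zeta|$, so
$$|w(\zeta)-1|\le2|\zeta|/\lambda.\tag{9}$$

Let $F_S(\zeta)=\mathbb E[L_{w(\zeta)}\chi_S(Y)]$. By (8) and Lemma 10, $F_S$ is holomorphic and bounded by one on the unit disc. Its Taylor coefficients therefore have modulus at most one. Nothing is covered at time zero, so $F_S(-\rho)=\mathbf 1\{S=\emptyset\}$.

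**Step 2: extrapolation.** For each outcome, expand $L_{w(\zeta)}=\sum_jA_j\zeta^j$. The $A_j$ are real random variables. Set
$$W=\sum_{j<r}(-\rho)^jA_j,\qquad s=\frac{\min\{1,\lambda\}}{4q\sqrt{1+t/r}}.$$
On the circle $|\zeta|=s$, inequality (9) gives $q|w(\zeta)-1|\le1/2$. Lemma 9 then yields
$$\|L_{w(\zeta)}\|_q\le\exp(16qts^2/\lambda)\le e^{r/2}.$$
By Cauchy's formula and Minkowski's inequality, $\|A_j\|_q\le s^{-j}e^{r/2}$. Since $s\le1/2$ and $16e<44$,
$$\|W\|_q\le s^{-r}e^{r/2}\le B.$$

The same moment bound justifies exchanging the expectation with the Cauchy integral. Hence $\mathbb E[A_j\chi_S(Y)]$ is the $j$-th Taylor coefficient of $F_S$. By the choice of $r$ in (3),
$$\big|\mathbb E[W\chi_S(Y)]-\mathbf 1\{S=\emptyset\}\big|\le\sum_{j\ge r}\rho^j=e^{2\lambda}\rho^r\le\eta/2.$$

**Step 3: truncation.** Let $g_0(y)=\mathbb E[W\mid Y=y]$. Since $Y\sim\mu$, we have $\mathbb E_\mu|g_0|^q\le B^q$. Put $M_0=(2/\eta)B^{q/(q-1)}$ and $g=g_0\mathbf 1\{|g_0|\le M_0\}$. Then
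$$\mathbb E_\mu|g-g_0|\le B^q/M_0^{q-1}=(\eta/2)^{q-1}\le\eta/2.$$
Consequently $|g|\le M_0$ and
$$\big|\mathbb E_\mu[g\chi_S]-\mathbf 1\{S=\emptyset\}\big|\le\eta\qquad\text{for every }S.\tag{10}$$

**Step 4: moving the target to $J$.** Let $\nu(u)=g(u)\chi_J(u)\mu(u)$, and let $u^{(i)}$ be $u$ with coordinate $i$ flipped. Define
$$h(u)=\frac{\nu(u)-\nu(u^{(i)})}{2\mu(u)}.$$
The width bound gives $\mu(u^{(i)})\le e^{2\lambda}\mu(u)$, so $|h|\le e^{2\lambda}M_0=M$. The change of variables $u\mapsto u^{(i)}$ shows that
$$\mathbb E_\mu[h\chi_S]=\mathbf 1\{i\in S\}\;\mathbb E_\mu[g\chi_{S\triangle J}].$$
Together with (10), this proves (2). ∎

## Appendix C Lower bound

We prove Theorem 3. The condition $\kappa<\kappa_-$ means that $\tanh\lambda>e^{-1/\kappa}$. We can therefore fix $a\in(0,\lambda)$ and an integer $d\ge1$ such that
$$b_0:=\frac m{1+m^d}>e^{-1/\kappa},\qquad m=\tanh a.$$
Put $r=\lceil\kappa\ell\rceil$ and $\Delta=\min\{\lambda-a,1/2\}$. Since $\kappa\log(1/b_0)<1$, we can choose $\alpha_0$ so that, for all $\alpha\le\alpha_0$,
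$$\alpha\le a,\qquad\kappa\ell\ge1,\qquad\alpha\,b_0^{-r}\sqrt{dr+1}\le\Delta.\tag{11}$$
Let $k=\min\{t,p-1\}$. Then $k\ge2$, $k\ge t/2$ and $\binom pk\ge p$.

**Reduction to a polynomial.** Let $P_0$ be the field with $\psi_0=a\sum_ix_i$. Its spins are independent with mean $m$, and its graph is empty. Suppose that $f$ is a multilinear polynomial in $k$ variables such that

- its top coefficient is $\alpha$;
- the absolute values of its coefficients sum to at most $\Delta$;
- $\mathbb E_0f^2\le\sigma$.

For $|I|=k$, let $P_I$ be the field with potential $\psi_0+f(x_I)$. It has order at most $t$ and width at most $\lambda$. Its maximal terms are $I$ and the singletons outside $I$. It is therefore $\alpha$-identifiable, and its graph is the clique on $I$. Since $|f|\le1/2$,
$$\chi^2(P_I\|P_0)=\frac{\operatorname{Var}_0(e^f)}{(\mathbb E_0e^f)^2}\le e\,\mathbb E_0(e^f-1)^2\le e^2\,\mathbb E_0f^2\le8\sigma.$$

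Consider an estimator that succeeds with $n$ samples, and let $E_I$ be the event that it returns the clique on $I$. These events are disjoint, and each is an error under $P_0$. Some $I$ therefore has $P_0^n(E_I)\le\delta/p$. By the Cauchy–Schwarz inequality,
$$\tfrac9{16}\le P_I^n(E_I)^2\le(1+8\sigma)^n\,\delta/p.$$
Since $p/\delta\ge12>(16/9)^2$, it follows that
$$n\ge\frac{\log(p/\delta)}{16\sigma}.\tag{12}$$
Taking $f=\alpha\chi_{[k]}$ gives the term $\alpha^{-2}$ in the theorem.

**A polynomial with small second moment.** Set $c=1/(8e^{2\lambda}d\kappa)$. If $ct/\ell<1$, there is nothing more to prove. Otherwise $k\ge t/2$ and $r\le2\kappa\ell$ give
$$\frac k{e^{2\lambda}dr}\ge\frac{2ct}\ell\ge2.\tag{13}$$

The function
$$b(v)=\frac{m-v}{1-mv}\cdot\frac{1-(mv)^d}{1+m^d}$$
is a polynomial of degree $d$. It is bounded by one on the closed unit disc, and it satisfies $b(0)=b_0$ and $b(m)=0$. Write $b(v)^r=\sum_{j\le dr}\beta_jv^j$. Parseval's identity gives $\sum_j\beta_j^2\le1$, so $\sum_j|\beta_j|\le\sqrt{dr+1}$. Since $dr<k$ by (13), we may define
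$$g(u)=\sum_{j\le dr}\beta_j\binom kj^{-1}\sum_{|S|=j}\chi_S(u),\qquad f=\alpha\,b_0^{-r}\,\chi_{[k]}\,g,$$
where $f$ is reduced to multilinear form on the cube. The top coefficient of $f$ is $\alpha b_0^{-r}\beta_0=\alpha$. By (11), its coefficients have total size at most $\Delta$.

Because $g$ is symmetric and multilinear, it has an expansion
$$g(u)=\sum_S\gamma_{|S|}\prod_{i\in S}(u_i-m).$$
Setting every $u_i$ equal to $v$ gives $b(v)^r=\sum_j\binom kj\gamma_j(v-m)^j$. Thus $\gamma_j=0$ unless $r\le j\le dr$. Cauchy's estimate on the disc $|v-m|\le1-m$ gives $\binom kj|\gamma_j|\le(1-m)^{-j}$.

The products $\prod_{i\in S}(u_i-m)$ are orthogonal under $P_0$, with second moments $(1-m^2)^{|S|}$. Using $\frac{1+m}{1-m}=e^{2a}$, the bound $\binom kj\ge(k/j)^j$ and (13), we obtain
$$\mathbb E_0g^2=\sum_{j=r}^{dr}\binom kj\gamma_j^2(1-m^2)^j\le\sum_{j=r}^{dr}\frac{e^{2aj}}{\binom kj}\le\sum_{j\ge r}\Big(\frac{e^{2\lambda}dr}k\Big)^j\le2\Big(\frac{e^{2\lambda}dr}k\Big)^r.$$
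By (11) we have $\alpha b_0^{-r}\le1/2$. Together with (13) and $r\ge\kappa\ell$, this gives $\mathbb E_0f^2\le(ct/\ell)^{-\kappa\ell}$. Substituting in (12) completes the proof. ∎

## Appendix D Technical results

**Lemma 11.** Let $\mu$ and $\tilde\mu$ be distributions on a finite set with $|\log(\tilde\mu/\mu)|\le R$. Then $\mathrm{KL}(\tilde\mu\|\mu)\le(1+R)\,\mathrm{KL}(\mu\|\tilde\mu)$.

*Proof.* With $y=\log(\tilde\mu/\mu)$ we have $\mathbb E_\mu e^y=1$. Therefore
$$\mathrm{KL}(\tilde\mu\|\mu)=\mathbb E_\mu\int_0^yse^s\,ds,\qquad\mathrm{KL}(\mu\|\tilde\mu)=\mathbb E_\mu\int_0^y(e^s-1)\,ds.$$
Both integrands have the sign of $s$. For $s\ge0$, the inequality $1+s\le e^s$ gives $se^s\le(1+s)(e^s-1)$. For $s\le0$, the inequality $1-s\le e^{-s}$ gives $|s|e^s\le1-e^s$. The first integral is thus at most $1+R$ times the second. ∎
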